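\documentclass[pre,aps,notitlepage]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lor}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Exact firing rate models for quadratic integrate-and-fire neurons\\ beyond white Cauchy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Large all-to-all networks of Quadratic Integrate-and-Fire (QIF) neurons obey two exact firing rate equations when their private inputs consist of Cauchy heterogeneity and Cauchy white noise. Synaptic fluctuations, however, are correlated in time and have finite variance. Here we obtain exact \emph{firing rate models} (FRM) for classes of inputs with these features, assuming infinite threshold and reset, Lorentzian initial voltages, and inputs that are independent across neurons. First, we prove that the two equations hold under every common drive if and only if all nonnegatively weighted time averages of the input have the same centered Cauchy law. This covers Ornstein--Uhlenbeck Cauchy noise with any correlation time. Second, we derive exact finite-dimensional FRM for Markov switching inputs whose levels vary from neuron to neuron in a prescribed way. This family contains colored noises of finite variance, one of which needs only four complex variables. Third, these exact models approximate the mean spike count produced by any stationary noise that satisfies a first-moment condition. Under an exponential moment condition, met by Gaussian white noise of any intensity, they also converge on bounded time intervals to the dynamics of the infinite coupled network.
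\end{abstract}

\maketitle

\section{Introduction}

During fast cortical rhythms, individual cells often fire sparsely and irregularly~\cite{Wang2010}. Network models attribute this behavior to the combination of recurrent inhibition with strong input fluctuations~\cite{Brunel1999,Brunel2008}. Since these fluctuations arrive through synapses, they have a finite variance, and their correlation time can be comparable to the period of the rhythm.

The collective dynamics of such networks are easiest to analyze when they reduce to a few ordinary differential equations, known as a firing rate model (FRM). For Quadratic Integrate-and-Fire (QIF) neurons with Cauchy heterogeneity, an exact FRM follows from the Lorentzian or Ott--Antonsen ansatz~\cite{Ott2008,Luke2013,Montbrio2015}. Building on work on phase oscillators~\cite{Tanaka2020,Tonjes2020}, Clusella and Montbri\'o~\cite{Clusella} showed that the same FRM holds with Cauchy white noise, whose width is added to that of the heterogeneity. Their result has been extended to arbitrary initial conditions~\cite{Pietras2023} and to non-Cauchy heterogeneity~\cite{PP22,PP23}, and applied to networks with heavy-tailed synaptic weights~\cite{Tonjes2026}.

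In all these exact reductions, the fluctuating part of the input is white and Cauchy distributed. Correlated Cauchy noise was left as a question in~\cite{Tanaka2020}. One obstacle is that the ansatz, imposed at each value of a colored input, closes only when that input is frozen~\cite{Tonjes2010}. For Gaussian and other white noises, the available low-dimensional models are truncations of infinite hierarchies~\cite{RP19,Goldobin2021,Goldobin2024,WangZheng2026}. To our knowledge, no exact finite-dimensional FRM has been found for QIF neurons with private noise of finite variance.

In this article we show that an exact reduction requires the noise to be neither white nor Cauchy. Theorem~\ref{thm:cauchy} identifies all the noises, Markovian or not, for which the equations of~\cite{Clusella} hold under every common drive. Theorem~\ref{thm:switch} gives exact FRM for a family of switching noises with neuron-dependent levels, which can have finite moments up to any prescribed order. Theorem~\ref{thm:dense} shows that this family approximates every stationary noise that satisfies a first-moment condition, with no restriction on its intensity. We also prove that finite networks converge to the FRM of the first two theorems on bounded time intervals.

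Our starting point has a precedent in the theory of disordered solids. Averaging over Cauchy disorder shifts the energy into the complex plane~\cite{Lloyd1969}, and Simon~\cite{Simon1983} showed that the density of states is the same for a class of correlated Lorentzian potentials built with positive weights (see also~\cite{Kozlov2014}). The sufficiency part of Theorem~\ref{thm:cauchy} carries this idea over to driven spiking networks. The necessity part and the other two theorems require different arguments.

\section{Populations of QIF neurons with temporally correlated inputs}\label{sec:model}

We study $N$ QIF neurons with threshold $+\infty$ and reset $-\infty$. With time measured in units of the membrane time constant, the voltages obey
\begin{equation}\label{eq:qif}
\dd V_j=[V_j^2+I(t)]\,\dd t+\dd X_j(t),\qquad j=1,\dots,N .
\end{equation}
Here $X_j$ is the time integral of the private input $\xi_j$, including any quenched heterogeneity. The $X_j$ are independent copies of a \emph{noise} $X$, by which we mean any real process with $X(0)=0$ whose paths are right-continuous and have left limits.

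For $\im w>0$, let $\Lor(w)$ be the Lorentzian law with center $\re w$ and half-width $\im w$. Its characteristic function is $e^{i\kappa w}$ for $\kappa\ge0$. The initial voltages are independent of each other and of the noises, and have law $\Lor(w_0)$.

Let $\nu_j(t)$ be the number of spikes of neuron $j$ in $(0,t]$. The neurons are coupled through first-order synapses,
\begin{equation}\label{eq:syn}
I=\overline\eta-Js,\qquad \tau_s\,\dd s=-s\,\dd t+\dd R_N,\qquad R_N=\frac1N\sum_{j=1}^N\nu_j ,
\end{equation}
with $\tau_s>0$, $s(0)=s_0\ge0$, and $J$ of either sign. We say that \emph{the network converges} to an FRM with firing rate $r$ if that FRM has a global solution and, almost surely as $N\to\infty$, the pair $(s,R_N)$ tends to the corresponding pair $(s,\int_0^t r)$ uniformly on bounded time intervals.

We first treat a single neuron under a \emph{drive}, that is, a deterministic, measurable, locally bounded function $I$. Its mean spike count is $R(t)=\E\,\nu(t)$, also written $R[I](t)$. The feedback~\eqref{eq:syn} is restored in Appendix~\ref{app:limit}.

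To define Eq.~\eqref{eq:qif} for each path we subtract the integrated input, as is done for Sturm--Liouville problems with singular potentials~\cite{Savchuk1999}. For any $\omega>0$, the substitution $V=X+\omega\tan\phi$ gives
\begin{equation}\label{eq:phase}
\omega\dot\phi=(\omega\sin\phi+X\cos\phi)^2+I\cos^2\phi .
\end{equation}
Spikes occur when $\cos\phi=0$. There $\dot\phi=\omega$, so these levels are crossed only upward. The voltage and the spike times do not depend on $\omega$, and depend on $X$ and $I$ only through the total input $Z=X+\int_0^tI$. We will use four elementary properties.

\begin{enumerate}
\item[(P1)] By comparison of solutions of Eq.~\eqref{eq:phase}, $\nu(t)$ is nondecreasing in $I$. Also, two neurons with the same input in a time window have spike counts in that window that differ by at most one.

\item[(P2)] Since $\omega\dot\phi\le\omega^2+X^2+|I|$, optimizing over $\omega$ yields
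\begin{equation}\label{eq:count}
\nu(T)\le1+\frac2\pi\Big[T\int_0^T(X^2+|I|)\,\dd t\Big]^{1/2}.
\end{equation}

\item[(P3)] The dynamics can be linearized:
\begin{equation}\label{eq:linear}
V=Z+\frac qu,\qquad \dot q=Zq+Z^2u,\qquad \dot u=-q-Zu,
\end{equation}
with $q(0)=V(0)$ and $u(0)=1$. Hence the \emph{propagator} $V(0)\mapsto V(t)$ is a real M\"obius map of determinant one. Suppose that a sequence of inputs converges boundedly, almost everywhere on $[0,t]$ and at time $t$. By Gronwall's inequality the propagators converge, and so do the spike counts unless $t$ is a spike time of the limit.

\item[(P4)] Let $W$ denote the solution~\eqref{eq:linear} started from $w_0$. A real M\"obius map $g$ sends $\Lor(w)$ to $\Lor(g(w))$~\cite{McCullagh1996}. Thus, given the real path $Z$, the voltage $V(t)$ has law $\Lor(W(t))$, and a fixed time is almost surely not a spike time. We also allow complex $Z$, with $\im Z$ absolutely continuous and nondecreasing. Differentiation gives
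\begin{equation}\label{eq:herglotz}
\frac{\dd}{\dd t}\big[\,|u|^2\im Z+\im(q\bar u)\big]=|u|^2\,\frac{\dd}{\dd t}\im Z\ge0 .
\end{equation}
The bracket equals $|u|^2\im W$ and starts at $\im w_0$. Therefore $u$ never vanishes, and $W$ remains in the upper half-plane.
\end{enumerate}

\section{Exact Firing Rate Models}

\subsection{Mean firing rate and the tail of the voltage distribution}

A general noise has no Fokker--Planck equation, so the firing rate cannot be read off a probability flux. The following substitute is proved in Appendix~\ref{app:flux}.

\begin{lemma}\label{lem:flux}
Suppose that for all $\eps,T>0$,
\begin{equation}\label{eq:small}
\sup_{t\le T,\;0\le\sigma\le h}\Prob\big(|X(t+\sigma)-X(t)|>\eps/h\big)=o(h)\qquad(h\to0).
\end{equation}
If $\Lambda\,\Prob(V(t)>\Lambda)$ tends to a continuous function $r(t)$ as $\Lambda\to\infty$, uniformly on bounded time intervals, then $R(t)=\int_0^tr$.
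\end{lemma}

Condition~\eqref{eq:small} holds for deterministic paths and is preserved under sums.

\subsection{Noises for which the Lorentzian ansatz is exact}

We say that $X$ is \emph{of Cauchy type}, with width $\Gamma\ge0$, if
\begin{equation}\label{eq:type}
\E\exp\Big(i\int\chi\,\dd X\Big)=\exp\Big(-\Gamma\int\chi\,\dd t\Big)
\end{equation}
for every \emph{nonnegative} step function $\chi$ of bounded support. In words, each weighted time average of the input is a centered Cauchy variable of half-width $\Gamma$. Nothing is required for weights that change sign, and this leaves room for very different temporal structures. The simplest example is the quenched noise $X^0(t)=\Gamma\eta_0t$, where $\eta_0$ is a standard Cauchy variable. Every noise of Cauchy type satisfies~\eqref{eq:small}, since the probability there is at most $\Gamma h^2/\eps$.

Let the total input be $Z+X$, with $Z$ a deterministic real path and $X$ of Cauchy type. Fix $T>0$ and $h=T/m$, and replace $X(t)$ by $X(h\lfloor t/h\rfloor)$. The neuron then receives $m$ kicks $x_j=X(jh)-X((j-1)h)$. Given the kicks, its voltage at time $T$ has law $\Lor(\Psi(x))$, where
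\begin{equation}
\Psi(x)=x_m+F_m\big(\cdots x_2+F_2(x_1+F_1(w_0))\big)
\end{equation}
and $F_j$ is the propagator of $Z$ over the $j$th step. For $\kappa\ge0$, the function $f=e^{i\kappa\Psi}$ is holomorphic near the set $\{\im x_j\ge0\text{ for all }j\}$, and $|f|\le1$ on this set.

The function $f_\eps(x)=f(x)\prod_j(1-i\eps x_j)^{-2}$ is integrable on $\mathbb R^m$. Closing the $x_j$ contour in the upper half-plane shows that $\hat f_\eps(k)=(2\pi)^{-m}\int f_\eps(x)e^{-ik\cdot x}\dd x$ vanishes whenever some $k_j<0$. Its Gaussian smoothing
\[
\int\hat f_\eps(k)\,e^{-\delta|k|^2}e^{ik\cdot x}\,\dd k
\]
therefore contains only modes with nonnegative $k_j$. By Eq.~\eqref{eq:type}, it has the same expectation under $X$ as under $X^0$. We let $\delta\to0$ and then $\eps\to0$, using bounded convergence, and evaluate the average over $\eta_0$ by a residue:
\begin{equation}
\E f(x)=\E f(\Gamma h\eta_0,\dots,\Gamma h\eta_0)=f(i\Gamma h,\dots,i\Gamma h).
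\end{equation}
The number $\Psi(i\Gamma h,\dots,i\Gamma h)$ is the value of $W(T)$ for the input $Z+i\Gamma h\lfloor t/h\rfloor$. We now let $m\to\infty$ in the linear system~\eqref{eq:linear}, for both the real and the complex input. The limits are finite by (P4), almost surely in the real case. This gives the law of $V(T)$, and Lemma~\ref{lem:flux} then gives the spike count:
\begin{equation}\label{eq:key}
V(t)\sim\Lor(W(t)),\qquad R(t)=\frac1\pi\int_0^t\im W,\qquad\text{where $W$ has input }Z+i\Gamma t .
\end{equation}
For $Z=\int_0^tI$ we write $W=w=v+i\pi r$, so that $\dot w=w^2+I+i\Gamma$, or
\begin{equation}\label{eq:frm}
\dot r=\frac\Gamma\pi+2rv,\qquad \dot v=v^2-\pi^2r^2+I .
\end{equation}
In the coupled network these equations are completed by
\begin{equation}\label{eq:loop}
I=\overline\eta-Js,\qquad\tau_s\dot s=-s+r .
\end{equation}
We have proved that (i) implies (ii) in the next theorem, and (ii) contains (iii). Appendix~\ref{app:necessity} shows that (iii) implies (i), and Appendix~\ref{app:limit} proves the last assertion.

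\begin{theorem}\label{thm:cauchy}
Let $X$ be any noise and let $\Gamma\ge0$. Fix $w_0$ with $\im w_0>0$, and let $w=v+i\pi r$ solve Eqs.~\eqref{eq:frm} with $w(0)=w_0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $X$ is of Cauchy type with width $\Gamma$.
\item[(ii)] For every drive and all $t$, $V(t)$ has law $\Lor(w(t))$ and $R(t)=\int_0^tr$.
\item[(iii)] For every piecewise constant drive and all $t$, $R(t)=\int_0^tr$.
\end{enumerate}
If they hold, the network (\ref{eq:qif},\ref{eq:syn}) converges to the FRM (\ref{eq:frm},\ref{eq:loop}).
\end{theorem}

Cauchy white noise $\dd L$ is of Cauchy type, and widths add under independent sums. The equations of~\cite{Clusella} are thus a special case. Two further examples are the following.
\begin{itemize}
\item \emph{Ornstein--Uhlenbeck Cauchy noise.} Let $\tau_c\,\dd\xi=-\xi\,\dd t+\dd L$, where $L$ has width $\Gamma$ and $\xi(0)$ is an independent centered Cauchy variable of half-width $\Gamma$. Then $\int\chi\xi\,\dd t$ is a combination of $\xi(0)$ and $\dd L$ with nonnegative weights of total mass $\int\chi$. Hence Eq.~\eqref{eq:type} holds for every $\tau_c$.
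\item \emph{Resampled heterogeneity.} Let $\xi$ be a centered Cauchy variable that is redrawn at the times of an independent, locally finite point process. Equation~\eqref{eq:type} follows by conditioning on these times, which need not be Markovian or stationary.
\end{itemize}
For these inputs the collective dynamics, including the Hopf boundaries and the number of spikes per cycle computed in~\cite{Devalle2017,Clusella}, do not depend on the correlation time.

Cauchy marginals alone are not sufficient. For $\Gamma>0$, the stationary input $\xi(t)=[L(t)-2L(t-1)+L(t-2)]/2$ is Cauchy with half-width $\Gamma$ at each time. Yet the half-width of $X(t)$ is positive and stays bounded as $t\to\infty$, so Eq.~\eqref{eq:type} fails for every width. By Theorem~\ref{thm:cauchy}, no choice of width makes Eqs.~\eqref{eq:frm} correct for all drives.

\subsection{Switching noise and voltage densities with higher-order poles}

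Theorem~\ref{thm:cauchy} shows that noise of finite variance calls for different equations. To find them, we construct inputs that depend analytically on a quenched variable and stop fluctuating at one complex value of that variable. There are three ingredients.
\begin{enumerate}
\item A stationary Markov chain $Y(t)$ on $\{1,\dots,M\}$, with law $p_a$ and generator $Q$. The rate from $a'$ to $a\neq a'$ is $Q_{a'a}$.
\item A quenched angle $\theta$, independent of $Y$, whose probability density is a trigonometric polynomial,
\begin{equation}
G(\theta)=\frac1{2\pi}\sum_{|k|\le n}c_ke^{-ik\theta},\qquad c_0=1,\quad n\ge1 .
\end{equation}
\item Functions $H_1,\dots,H_M$, each a finite convex combination of the functions
\begin{equation}\label{eq:H}
\zeta\mapsto i\Delta\,\frac{1+e^{i\alpha}\zeta}{1-e^{i\alpha}\zeta},\qquad\alpha\in\mathbb R,
\end{equation}
with a common $\Delta>0$. We write $H_a(\zeta)=i\Delta+\sum_{j\ge1}H_{a,j}\zeta^j$.
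\end{enumerate}
The function~\eqref{eq:H} has positive imaginary part in the unit disk, and equals $-\Delta\cot[(\theta+\alpha)/2]$ at $\zeta=e^{i\theta}$. Hence
\begin{equation}\label{eq:switch}
\xi(t)=H_{Y(t)}(e^{i\theta})
\end{equation}
is a real stationary process, which we call a \emph{switching noise}. The input of each neuron jumps at random among $M$ levels determined by its own angle. If $G$ vanishes to order $2d$ at all poles of the $H_a$, then $\E\,\xi^{2d}<\infty$.

We add to~\eqref{eq:switch} an independent noise of Cauchy type with width $\Gamma$. The choice $\Gamma=0$, meaning no added noise, is allowed. By Eq.~\eqref{eq:key}, given $\theta$ and the path of $Y$, the voltage has law $\Lor(W(t,e^{i\theta}))$, where
\begin{equation}
\dot W=W^2+I+i\Gamma+H_{Y(t)}(\zeta),\qquad W(0,\zeta)=w_0 .
\end{equation}
By (P4), $W$ is holomorphic in $|\zeta|<1$ and has positive imaginary part. It is continuous up to the unit circle, except at the poles of the $H_a$. At $\zeta=0$ all the $H_a$ coincide, so $w(t)=W(t,0)$ is \emph{deterministic}:
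\begin{equation}\label{eq:w}
\dot w=w^2+I+i(\Gamma+\Delta),\qquad w(0)=w_0 .
\end{equation}
The difference $D=W-w$ vanishes at $\zeta=0$, and its powers satisfy
\begin{equation}\label{eq:powers}
\frac{\dd}{\dd t}D^m=m\big[2wD^m+D^{m+1}+(H_{Y(t)}-i\Delta)D^{m-1}\big].
\end{equation}
Let $[\zeta^k]$ denote the $k$th Taylor coefficient. The coefficients of $D$ solve a triangular system in which each equation is linear in its own unknown, so they have deterministic bounds on bounded time intervals. We can therefore define
\[
z_{a,m,k}(t)=\E\big\{\mathbf 1_{Y(t)=a}\,[\zeta^k]D(t,\zeta)^m\big\}.
\]
Note that $z_{a,0,k}=p_a\delta_{k0}$, and that $z_{a,m,k}=0$ for $m>k$ because $D^m=O(\zeta^m)$. The process $\mathbf 1_{Y(t)=a}-\int_0^tQ_{Y(\sigma)a}\,\dd\sigma$ is a martingale. As in the usual differentiation formulas for Markov noise~\cite{Shapiro1978}, the product rule and Eq.~\eqref{eq:powers} then give
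\begin{equation}\label{eq:z}
\dot z_{a,m,k}=\sum_{a'}Q_{a'a}z_{a',m,k}+m\Big[2wz_{a,m,k}+z_{a,m+1,k}+\sum_{j=1}^kH_{a,j}\,z_{a,m-1,k-j}\Big]
\end{equation}
for $1\le m\le k\le n$, with zero initial values. This finite system is closed, and no term has been discarded.

It remains to recover the voltage distribution. The function $e^{i\kappa W}=e^{i\kappa w}e^{i\kappa D}$, with $\kappa\ge0$, is bounded and holomorphic in the disk. Its average against $G$ is therefore $\sum_{k=0}^nc_k[\zeta^k]e^{i\kappa W}$. Averaging also over $Y$, we find
\begin{equation}\label{eq:mu}
\E\,e^{i\kappa V(t)}=e^{i\kappa w}\sum_{m=0}^n\frac{(i\kappa)^m}{m!}\mu_m,\qquad
\mu_m=\sum_{a=1}^M\sum_{k=m}^nc_kz_{a,m,k},
\end{equation}
where $\mu_0=1$. Fourier inversion yields the density
\begin{equation}\label{eq:density}
\rho(V,t)=\frac1\pi\im\sum_{m=0}^n\frac{\mu_m(t)}{[V-w(t)]^{m+1}} .
\end{equation}
Its tail is $\im(w+\mu_1)/(\pi V^2)+O(|V|^{-3})$, uniformly on bounded time intervals. The poles of the $H_a$ are simple and $G$ is bounded, so $\Prob(\max_a|H_a(e^{i\theta})|>x)=O(1/x)$ and condition~\eqref{eq:small} holds. Lemma~\ref{lem:flux} thus gives the firing rate $r$. In the mean voltage $v$, the principal value of $\int V\rho\,\dd V$, the terms $m=0$ and $m=1$ contribute $\re w$ and $\re\mu_1$. The other terms vanish, as one sees by closing the contour in the lower half-plane. Hence
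\begin{equation}\label{eq:readout}
v+i\pi r=w+\mu_1 .
\end{equation}
Together with Appendix~\ref{app:limit} for the last assertion, this proves our second result.

\begin{theorem}\label{thm:switch}
Let the private input be a switching noise~\eqref{eq:switch} plus an independent noise of Cauchy type with width $\Gamma\ge0$, and let $V(0)$ have law $\Lor(w_0)$. For every drive, the $1+Mn(n+1)/2$ complex equations (\ref{eq:w},\ref{eq:z}) determine exactly the voltage density~\eqref{eq:density}, and the mean voltage and firing rate~\eqref{eq:readout}. The network (\ref{eq:qif},\ref{eq:syn}) converges to the FRM formed by these equations and Eq.~\eqref{eq:loop}.
\end{theorem}

For $M=1$ there is no switching. The single function~\eqref{eq:H} with $\alpha=0$, and $G\propto\sin^{2n}(\theta/2)$, then give the $q$-Gaussian heterogeneity that Pyragas and Pyragas~\cite{PP22,PP23} solved by residues at a multiple pole. Theorem~\ref{thm:switch} extends that use of a multiple pole to inputs that fluctuate in time.

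\section{Exact FRM describe noise of finite variance and approximate Gaussian noise}

A small example already has finite variance. Let $Y=\pm1$ be a symmetric telegraph process with correlation function $e^{-|t|/\tau_c}$, and take
\[
H_Y(\zeta)=i\Delta\frac{1+Y\zeta}{1-Y\zeta}=i\Delta(1+2Y\zeta+2\zeta^2+\cdots),\qquad G(\theta)=\frac{\sin^2\theta}\pi .
\]
Then $\xi=-\Delta(\cos\theta+Y)/\sin\theta$. Setting $\eta=-\Delta\cot\theta$ and using the symmetry of $Y$, we see that the input has the same law as
\begin{equation}\label{eq:example}
\xi(t)=\eta+\sqrt{\eta^2+\Delta^2}\;Y(t),\qquad\text{where $\eta$ has density }\frac{2\Delta^3}{\pi(\eta^2+\Delta^2)^2}.
\end{equation}
It has zero mean and covariance $\E\,\xi(0)\xi(t)=\Delta^2(1+2e^{-|t|/\tau_c})$. Two thirds of its variance are thus due to temporal fluctuations.

Here $c_1=0$ and $c_2=-1/2$. The coefficients $D_k=[\zeta^k]D$ satisfy $\dot D_1=2wD_1+2i\Delta Y$ and $\dot D_2=2wD_2+D_1^2+2i\Delta$. In terms of $\mu_1=-\E D_2/2$, $\mu_2=-\E D_1^2/2$ and $\beta=\E(YD_1)/(2i\Delta)$, the exact FRM becomes
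\begin{equation}\label{eq:four}
\begin{aligned}
\dot w&=w^2+I+i(\Gamma+\Delta), &\qquad \dot\mu_1&=2w\mu_1+\mu_2-i\Delta,\\
\dot\mu_2&=4w\mu_2+4\Delta^2\beta, & \dot\beta&=(2w-\tau_c^{-1})\beta+1,
\end{aligned}
\end{equation}
where $\mu_1$, $\mu_2$ and $\beta$ start at zero. For constant $I$, let $w_*$ be the root of $w_*^2=-I-i(\Gamma+\Delta)$ in the upper half-plane. Since $\re w_*<0$, the corresponding fixed point is stable, and its firing rate is
\begin{equation}
r_*=\frac1\pi\im\Big[w_*+\frac{i\Delta}{2w_*}+\frac{\Delta^2\tau_c}{2w_*^2(1-2\tau_cw_*)}\Big].
\end{equation}
This formula is exact for all $\Delta$ and $\tau_c$. In contrast with Eqs.~\eqref{eq:frm}, the correlation time now enters the collective dynamics.

The relation between heterogeneity and noise amplitude in Eq.~\eqref{eq:example} may suggest that switching noises form a narrow class. However, one can concentrate $G$ near a single angle, which makes the heterogeneity as weak as desired, while the levels at that angle remain arbitrary. In Appendix~\ref{app:dense} we use this freedom to prove the following result.

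\begin{theorem}\label{thm:dense}
Let $X$ be a noise with stationary increments and $\E\sup_{t\le1}|X(t)|<\infty$. Fix $\Gamma\ge0$ and an integer $d\ge1$. There are switching noises $\xi_\ell$, with $\E\,\xi_\ell^{2d}<\infty$, whose integrals $X_\ell$ converge to $X$ in law in $L^2[0,T]$ for every $T$, and which have the following properties. Add an independent noise of Cauchy type with width $\Gamma$ to $X$ and to $X_\ell$, and let $R$ and $R_\ell$ be the mean spike counts for the initial law $\Lor(w_0)$.
\begin{enumerate}
\item[(a)] For every $K>0$,
\begin{equation}\label{eq:dense}
\lim_{\ell\to\infty}\ \sup_{|I|\le K}\ \sup_{t\ge0}\ \frac{|R_\ell[I](t)-R[I](t)|}{1+t}=0 .
\end{equation}
\item[(b)] Suppose also that $\E\exp(\lambda\sup_{t\le1}|X(t)|)<\infty$ for all $\lambda$. Then the pair $(s,R_N)$ of the network with the limiting noise has a deterministic almost sure limit as $N\to\infty$. The pairs $(s,\int_0^tr)$ given by the FRM of Theorem~\ref{thm:switch} for $\xi_\ell$ tend to this limit as $\ell\to\infty$. Both limits are uniform on bounded time intervals.
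\end{enumerate}
\end{theorem}

Both parts apply to Gaussian white noise, stationary Gaussian Ornstein--Uhlenbeck noise, Gaussian heterogeneity, Poisson shot noise with bounded amplitudes, and their independent sums, at any intensity. Part (a) controls long-time firing rates uniformly over all drives bounded by $K$. Moreover, each approximating FRM is the exact description of a spiking network. Its solution therefore exists for all times and has a nonnegative firing rate and voltage density, which a truncated hierarchy does not guarantee.

\section{Conclusions}

The equivalence between Cauchy heterogeneity and Cauchy white noise found in~\cite{Clusella} is one instance of a general criterion. The two firing rate equations~\eqref{eq:frm} hold under every drive precisely when the nonnegatively weighted time averages of the input share one centered Cauchy law. Outside this class, exact FRM with more variables still exist. They describe certain colored noises of finite variance, and they approximate Gaussian noise without a weak-noise assumption.

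Three limitations should be kept in mind. Our switching noises of finite variance contain a quenched component, which can be made small but which the construction does not remove. Gaussian noise is reached only as a limit, in which the dimension of the FRM grows, and we give no rate of convergence. Finally, the results for coupled networks concern bounded time intervals, so they do not by themselves imply convergence of bifurcation diagrams. Within these limits, Eqs.~(\ref{eq:four},\ref{eq:loop}) make it possible to study how the correlation time of a finite-variance input affects fast inhibitory rhythms with an exact system of ordinary differential equations.

\appendix

\section{Counting spikes from the voltage tail}\label{app:flux}

Here we prove Lemma~\ref{lem:flux}. By Eq.~\eqref{eq:phase}, $(t_*-t)V(t)\to1$ as $t$ increases to a spike time $t_*$. Each spike is thus preceded by a time $(1+o(1))/\Lambda$ spent above $\Lambda$, so that
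\[
\nu(T)\le\liminf_{\Lambda\to\infty}\Lambda\int_0^T\mathbf 1_{V(t)>\Lambda}\,\dd t .
\]
Fatou's lemma gives $R(T)\le\int_0^Tr$.

For the opposite inequality, fix $0<\eps<1$ and a window $(t,t+h]$. Put $y(\sigma)=Z(t+\sigma)-Z(t)$ and $U(\sigma)=V(t+\sigma)-y(\sigma)$, so that $\dot U=(U+y)^2$. Call the window good if $|y|\le\eps/h$ outside a set of times of measure at most $\eps h$. By~\eqref{eq:small} and Markov's inequality, it is good with probability $1-o(h)$, uniformly in $t\le T$.

Suppose that the window is good, that $V(t)>[(1-\eps)^3h]^{-1}$, and that no spike occurs in it. Then $U$ is nondecreasing and exceeds $1/h$. The derivative of $-1/U$ is $(1+y/U)^2$, which is at least $(1-\eps)^2$ during a time at least $(1-\eps)h$. Hence $1/U(h)\le1/V(t)-(1-\eps)^3h<0$, a contradiction. It follows that
\[
R(t+h)-R(t)\ge(1-\eps)^3h\,r(t)-o(h).
\]
We sum over a partition of $[0,T]$, and let $h\to0$ and then $\eps\to0$. This gives $R(T)\ge\int_0^Tr$.

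\section{Recovering the noise from the firing rate}\label{app:necessity}

Assume statement (iii) of Theorem~\ref{thm:cauchy}. We write $\Prob^0$ for probabilities under the quenched noise $X^0$, for which (ii) is already proved. The plan is to use strong pulses to measure the voltage and to cancel the quadratic term, so that the neuron acts as a linear integrator.

\subsection{Measuring the voltage}

We claim that for every piecewise constant drive, every $T$ and every real $a$,
\begin{equation}\label{eq:dom}
\Prob(V(T)>a)\le\Prob^0(V(T)>a).
\end{equation}
After time $T$, replace the drive by a rectangular pulse of area $1/\eps-a$, followed by zero. Let the duration of the pulse tend to zero, so that it becomes a kick. By (iii), (P3), (P4) and Fatou's lemma, the probability of a spike in $(T,T+\eps]$ after the kick is at most $\pi^{-1}\int_T^{T+\eps}\im w$. Here $w$ restarts from $w(T)-a+1/\eps$, with $w(T)$ the value before the kick.

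In this window $w(T+\sigma)=-\dot u(\sigma)/u(\sigma)$, where $\ddot u=-i\Gamma u$ and $u(0)=1$. Thus
\[
u(\sigma)=1-\sigma/\eps+\sigma[a-w(T)]+O(\sigma^2),\qquad0\le\sigma\le\eps,
\]
uniformly for small $\eps$. In particular $\im u<0$ on $(0,\eps]$, and as $\eps\to0$,
\[
\frac1\pi\int_T^{T+\eps}\im w=-\frac{\arg u(\eps)}\pi\longrightarrow-\frac{\arg[a-w(T)]}\pi=\Prob^0(V(T)>a).
\]
On the other hand, let $\delta_\eps=\sup_{0\le\sigma\le\eps}|X(T+\sigma)-X(T)|$. If $V(T)>a+\delta_\eps$, then $U=V-X+X(T)$ exceeds $\delta_\eps+1/\eps$ after the kick and obeys $\dot U\ge(U-\delta_\eps)^2$. The neuron then fires in the window. Since $\delta_\eps\to0$ by right-continuity, the claim follows.

\subsection{Applying M\"obius maps instantaneously}

This step follows the saturation method of geometric control theory~\cite{Jurdjevic1997}. We regard propagators as random elements of $\mathrm{PSL}(2,\mathbb R)$, with the path drawn from the average of the laws of $X$ and $X^0$. Let $\mathcal A(t,t')$ be the closure, for convergence in probability, of the propagators from $t$ to $t'$ of piecewise constant drives. Maps from consecutive intervals can be composed to give a map of the combined interval. Inequality~\eqref{eq:dom} extends to $A(V(0))$ for every $A\in\mathcal A(0,T)$, because this variable has a density under both laws.

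Let $F_{t,t'}$ be the propagator with zero drive. Let $S$ be the set of fixed maps $g$ such that $F_{t,t'}\,g\in\mathcal A(t,t')$ for all $t<t'$. We show that $S=\mathrm{PSL}(2,\mathbb R)$. Write
\[
\mathsf T_a(V)=V+a,\qquad\mathsf D_\lambda(V)=\lambda V\quad(\lambda>0),\qquad\mathsf P_h(V)=\frac V{1-hV}.
\]
Short pulses show that $\mathsf T_a\in S$. The set $S$ is closed under composition, since $F_{t+\eps,t'}\,g'F_{t,t+\eps}\,g\to F_{t,t'}\,g'g$ as $\eps\to0$.

Now apply Eq.~\eqref{eq:linear} on $[t,t+\eps]$ with the input $y=X-X(t)$. After rescaling time by $\eps$ and setting $\tilde q=\eps q$, it reads $\tilde q'=\eps y\tilde q+\eps^2y^2u$ and $u'=-\tilde q-\eps yu$. As $\sup|y|\to0$, we obtain the matrix estimate
\begin{equation}\label{eq:scaled}
\mathsf D_\eps F_{t,t+\eps}\mathsf D_{1/\eps}=\mathsf P_1+o(\eps).
\end{equation}
For $a=1-1/\lambda$ and $b=1-\lambda$, it follows that
\[
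\mathsf T_{b/\eps}F_{t,t+\eps}\mathsf T_{a/\eps}
=\mathsf D_{1/\eps}\left[\begin{pmatrix}\lambda&0\\-1&1/\lambda\end{pmatrix}+o(\eps)\right]\mathsf D_\eps\longrightarrow\mathsf D_{\lambda^2}.
\]
Indeed, the conjugation divides the upper right entry by $\eps$ and multiplies the lower left entry by $\eps$. Composing with $F_{t+\eps,t'}$ shows that all dilations lie in $S$. In the same way, Eq.~\eqref{eq:scaled} then gives $\mathsf P_1\in S$. Finally, $\mathsf T_1\mathsf P_1\mathsf T_1(V)=-1/V$, and every element of $\mathrm{PSL}(2,\mathbb R)$ is a product of translations, dilations and this inversion.

\subsection{Cancelling the quadratic term}

Divide $[t,t']$ by points $t_j$ with spacing $h$. Equation~\eqref{eq:linear} gives
\[
F_{t_j,t_{j+1}}\mathsf P_{-h}=\mathsf T_{X(t_{j+1})}\,[1+O(e_j)]\,\mathsf T_{-X(t_j)},\qquad e_j=\int_{t_j}^{t_{j+1}}|X-X(t_j)|\,\dd\sigma,
\]
with constants that depend only on the path. The path is bounded and almost everywhere continuous, so $\sum_je_j\to0$ as $h\to0$. The product over $j$ therefore tends to $\mathsf T_{X(t')-X(t)}$. Inserting any fixed $g$ before the first step, we conclude that $\mathsf T_{X(t')-X(t)}\,g\in\mathcal A(t,t')$.

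Let $\chi$ take the values $\chi_1,\dots,\chi_m>0$ on consecutive intervals that cover $(0,T]$. On the $j$th interval choose $g=\mathsf D_{\chi_{j-1}/\chi_j}$, with $\chi_0=1$. The composition lies in $\mathcal A(0,T)$ and sends $V(0)$ to $\Sigma/\chi_m$, where
\[
\Sigma=V(0)+\int\chi\,\dd X .
\]
Now append $F_{T,T+\eps}\,g\,\mathsf D_{\chi_m}$, with $g$ arbitrary, and let $\eps\to0$. Inequality~\eqref{eq:dom} yields $\Prob(g(\Sigma)>0)\le\Prob^0(g(\Sigma)>0)$. The sets $\{g>0\}$ range over all open arcs of the projective line with distinct endpoints, and $\Sigma$ has no atoms. Applying the inequality to complementary arcs shows that $\Sigma$ has the same law under $\Prob$ and $\Prob^0$. Dividing by the characteristic function of $V(0)$, which never vanishes, gives Eq.~\eqref{eq:type}. Weights with some $\chi_j=0$ follow by continuity. This proves (i).

\section{Thermodynamic limit of the coupled network}\label{app:limit}

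\subsection{Dependence of the spike count on the input}

Fix $T$, and let $\|\cdot\|$ be the norm of $L^2[0,T]$. For a real path $Z$, let $\Phi_t(Z)=\pi^{-1}\int_0^t\im W$, where $W$ has input $Z+i\Gamma t$. By Eq.~\eqref{eq:key}, this is the mean spike count when any noise of Cauchy type with width $\Gamma$ is added to $Z$. We choose the quenched one, and treat it as part of the drive in Eq.~\eqref{eq:count}. Since $\E|\eta_0|^{1/2}<\infty$,
\begin{equation}\label{eq:growth}
\Phi_T\Big(X+\int I\Big)\le C\Big[1+\|X\|+\Big(\int_0^T|I|\Big)^{1/2}\Big].
\end{equation}
Next, $\im W=\Gamma t+\im(q/u)$, and Eq.~\eqref{eq:herglotz} gives $|u|(\Gamma T|u|+|q|)\ge\im w_0$. An upper bound on $|q|+|u|$ thus provides a lower bound on $|u|$. Gronwall's inequality for Eq.~\eqref{eq:linear} now has two consequences. First, $\Phi_t$ is Lipschitz on bounded subsets of $L^2[0,T]$, uniformly in $t\le T$. Second, if $|Z|,|Z'|\le B$ with $B\ge1$, then
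\begin{equation}\label{eq:exp}
|W(t)-W'(t)|\le Ce^{CB}\sup_{[0,t]}|Z-Z'| .
\end{equation}
The exponent is linear in $B$ because the system for $(q/B,u)$ has coefficients of size $O(B)$.

We claim that for the noises of Theorems~\ref{thm:cauchy}, \ref{thm:switch} and~\ref{thm:dense}(b), the function $R[I]$ is continuous and
\begin{equation}\label{eq:lip}
R[I](T)\le C_T(1+K^{1/2}),\qquad|R[I](t)-R[I'](t)|\le C_{T,K}\int_0^t|I-I'|
\end{equation}
for $t\le T$ and $|I|,|I'|\le K$. For Theorem~\ref{thm:dense}(b), we have $R[I](t)=\E\,\Phi_t(X+\int I)$. It suffices to average Eqs.~\eqref{eq:growth} and~\eqref{eq:exp}, with $B=1+KT+\sup_{[0,T]}|X|$. This variable has all exponential moments, by stationarity and H\"older's inequality. Continuity follows by dominated convergence. Theorem~\ref{thm:cauchy} is the case in which only the noise of Cauchy type is present.

For Theorem~\ref{thm:switch}, we include $\xi$ in the drive in Eq.~\eqref{eq:growth} and use $\E\max_a|H_a(e^{i\theta})|^{1/2}<\infty$. This gives the first bound. The function $w$ is bounded uniformly over $|I|\le K$ and satisfies~\eqref{eq:exp}, with $\Gamma+\Delta$ in place of $\Gamma$. Equations~\eqref{eq:z} are linear, with coefficients affine in $w$, so Gronwall's inequality gives the second bound.

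\subsection{Closing the loop}

The synaptic equation is solved by
\[
\mathcal S[R](t)=s_0e^{-t/\tau_s}+\frac1{\tau_s}\int_0^te^{-(t-\sigma)/\tau_s}\,\dd R(\sigma).
\]
For nondecreasing $R$ and $R'$ that start at zero, we have
\begin{equation}\label{eq:S}
0\le\mathcal S[R](t)\le s_0+\frac{R(t)}{\tau_s},\qquad|\mathcal S[R](t)-\mathcal S[R'](t)|\le\frac2{\tau_s}\sup_{[0,t]}|R-R'| ,
\end{equation}
where the second bound uses integration by parts. In a finite network, Eqs.~\eqref{eq:count} and~\eqref{eq:S} give $R_N\le C(1+R_N^{1/2})$ on $[0,T]$, with $C$ depending on the paths. Spikes therefore cannot accumulate, and the network is defined for all times.

The mean-field equation is $s=\mathcal S[R[\overline\eta-Js]]$. If the drive is truncated at $\pm K$, Eqs.~\eqref{eq:lip} and~\eqref{eq:S} show that Picard iteration converges to a unique continuous solution on $[0,T]$. This solution is $O(1+K^{1/2})$, so the truncation is inactive for large $K$. Hence there is a unique continuous global solution $s$, with drive $I$ and count $R$. For Theorems~\ref{thm:cauchy} and~\ref{thm:switch}, it is the solution of the FRM.

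Take $K=1+\sup_{[0,T]}|I|$ and $\lambda>8|J|C_{T,K}/\tau_s$. For small $\delta>0$, the drives $I^\pm=I\pm|J|\delta e^{\lambda t}$ are bounded by $K$ on $[0,T]$. Let $\widetilde R[\cdot]$ be another spike count that is nondecreasing in the drive, and whose value at $t$ depends only on the drive before $t$. Let $(\tilde s,\widetilde R)$ solve the corresponding closed loop. We claim that
\begin{equation}\label{eq:barrier}
\max_\pm\sup_{[0,T]}|\widetilde R[I^\pm]-R[I^\pm]|\le\frac{\tau_s\delta}8
\quad\Longrightarrow\quad
|\tilde s-s|<\delta e^{\lambda t}\ \text{ and }\ |\widetilde R-R|\le\frac{\tau_s\delta}4e^{\lambda t}\ \text{ on }[0,T].
\end{equation}
Indeed, suppose that $|\tilde s-s|\ge\delta e^{\lambda t}$ somewhere in $[0,T]$. By right-continuity there is a first such time $t_*$. Before $t_*$, the drive $\overline\eta-J\tilde s$ lies between $I^-$ and $I^+$. Monotonicity and Eq.~\eqref{eq:lip} give, for $t\le t_*$,
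\[
|\widetilde R(t)-R(t)|\le\frac{\tau_s\delta}8+\frac{C_{T,K}|J|\delta}\lambda e^{\lambda t}\le\frac{\tau_s\delta}4e^{\lambda t}.
\]
Then Eq.~\eqref{eq:S} yields $|\tilde s(t_*)-s(t_*)|\le\delta e^{\lambda t_*}/2$, a contradiction. The displayed estimate therefore holds on all of $[0,T]$, which proves~\eqref{eq:barrier}.

We apply this to $\widetilde R[\cdot]=N^{-1}\sum_j\nu_j[\cdot]$, which is monotone by (P1). Under the deterministic drives $I^\pm$ the neurons are independent. The strong law of large numbers gives $\widetilde R[I^\pm]\to R[I^\pm]$ almost surely at $T$ and at all rational times. The convergence is uniform, because the functions are nondecreasing and the limits are continuous. So the hypothesis of~\eqref{eq:barrier} holds for all large $N$. Letting $\delta\to0$ along a sequence proves that $(s,R_N)$ converges almost surely to the mean-field solution, for each of the three classes of noise.

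\section{Stationary noise as a limit of switching noise}\label{app:dense}

\subsection{Approximation of the input}

Let $\mathcal D_T(X,X')$ be the infimum of $\E\|X-X'\|$ over all couplings. This Wasserstein distance satisfies the triangle inequality and increases with $T$. To obtain one sequence with $\mathcal D_T(X_\ell,X)\to0$ for all $T$, it is therefore enough to approximate $X$ for each fixed $T$. We do so in five steps. Each step makes an arbitrarily small error once the parameters of the earlier steps are fixed.

\emph{Step 1.} Let $X^h$ be the linear interpolation of $X$ on the grid of spacing $h\le1$. Its slopes $x_0,x_1,\dots$ form a stationary integrable sequence. Replace $X(t)$ by $X^h(t+\sigma)-X^h(\sigma)$, with $\sigma$ independent and uniform on $[0,h]$. As $h\to0$, this converges to $X(t)$ at every continuity point. It is bounded by $2\sup_{[0,T+2]}|X|$, which is integrable by stationarity. Dominated convergence applies.

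\emph{Step 2.} Apply to all the slopes one rounding function with finitely many values, chosen so that the mean rounding error is small. From now on the slopes are stationary and bounded.

\emph{Step 3.} Replace the sequence of slopes by a concatenation of independent copies of the word $(x_0,\dots,x_{m-1})$, entered at a uniformly chosen position of the first word. With probability at least $1-(T/h+2)/m$, this position is so far from the end that the first word covers $[0,T]$ for every $\sigma$. Given any such position, the law on $[0,T]$ is that of Step~2, by stationarity. The error thus vanishes as $m\to\infty$.

\emph{Step 4.} Following Erlang's method of stages, replace the duration $h$ of each slope by a sum of $k$ independent exponential times of mean $h/k$, and choose the initial stage uniformly. The triple (word, position, stage) is then a stationary Markov chain $Y$ with finitely many states. As $k\to\infty$, the first duration becomes uniform on $[0,h]$ and the later ones tend to $h$. Since the slopes are bounded, the error tends to zero. The input now has the form $y_{Y(t)}$, with real levels $y_1,\dots,y_M$.

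\emph{Step 5.} Choose $\alpha_a\in(0,2\pi)$ with $-\cot(\alpha_a/2)=y_a$. Let $H_a$ be the function~\eqref{eq:H} with $\Delta=1$ and $\alpha=\alpha_a$, so that $H_a(1)=y_a$. For a large integer $j$, take
\[
G(\theta)\propto(1+\cos\theta)^j\,\Pi(\theta),\qquad\Pi(\theta)=\prod_{a=1}^M[1-\cos(\theta+\alpha_a)]^d .
\]
This is a nonnegative trigonometric polynomial. The function $|H_a(e^{i\theta})-y_a|^{2d}\,\Pi(\theta)$ extends continuously to the circle and vanishes at $\theta=0$, whereas $\Pi(0)>0$. Since $(1+\cos\theta)^j$ concentrates at $\theta=0$, the moments $\E|H_a(e^{i\theta})-y_a|^{2d}$ are finite and tend to zero as $j\to\infty$. Thus $H_{Y(t)}(e^{i\theta})$ is the required switching noise.

\subsection{Convergence of the spike counts}

Couple $X_\ell$ and $X$ so that $\E\|X_\ell-X\|\to0$, and consider
\[
\sup_{|I|\le K,\ t\le T}\Big|\Phi_t\Big(X_\ell+\int I\Big)-\Phi_t\Big(X+\int I\Big)\Big| .
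\]
This tends to zero in probability, because $\Phi_t$ is Lipschitz on bounded sets. By Eq.~\eqref{eq:growth} it is at most $C(1+\|X\|+\|X_\ell-X\|)$, and so it is uniformly integrable. Hence
\[
e_\ell(T):=\sup_{|I|\le K,\ t\le T}|R_\ell[I](t)-R[I](t)|\longrightarrow0 .
\]
In each later window $(jT,(j+1)T]$, compare the neuron with one that is restarted at time $jT$ from an independent voltage of law $\Lor(w_0)$. By (P1), their counts up to any time in the window differ by at most one. The shift in time preserves the laws of the increments of $X$ and $X_\ell$, the property~\eqref{eq:type}, and the bound on the drive. Therefore
\[
|R_\ell[I](t)-R[I](t)|\le e_\ell(T)+\frac tT\,[2+e_\ell(T)]\qquad\text{for all }t\ge0 .
\]
Letting $\ell\to\infty$ and then $T\to\infty$ proves Eq.~\eqref{eq:dense}.

For part (b), the limit $N\to\infty$ was established in Appendix~\ref{app:limit}. We apply~\eqref{eq:barrier} once more, now with $\widetilde R[\cdot]=R_\ell[\cdot]$. This count is monotone by (P1), and its closed loop is the FRM of Theorem~\ref{thm:switch}. By part (a), the hypothesis of~\eqref{eq:barrier} holds for each small $\delta$ and all large $\ell$. This completes the proof of Theorem~\ref{thm:dense}.

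\end{document}
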